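# Total positivity makes ℓ₀-regularized and k-sparse least squares equivalent on positive mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with an ℓ₀ penalty can miss solutions of least squares constrained by k-sparsity. We prove that none is missed when the dictionary is a continuous one-parameter family of nonzero atoms with a totally positive Gram kernel, and the data are a compactly supported positive mixture of atoms. In this case the optimal squared error is convex in k. If the kernel is extended totally positive, as in Gaussian deconvolution and Laplace inversion, convexity is strict until the error vanishes. The two problems are then quasi-completely equivalent in the sense of Nikolova, and the spikes of any two optimal solutions at consecutive levels with nonzero error strictly interlace. No separation or incoherence is required. The proof rests on an integral formula that expresses the error at a stationary point through numbers of sign changes. Examples show that signed mixtures and coarse grids can destroy the equivalence.

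**Keywords:** ℓ₀-regularization; k-sparsity constraint; global minimizers; total positivity; sparse deconvolution; optimal quadrature; interlacing.

## 1 Introduction

In spike deconvolution, exponential fitting and quadrature, data $d$ in a real Hilbert space $H$ are approximated by a few atoms $a(t)$, where $t$ ranges over an open interval $I$. For a measure $u$ on $I$ we write $Au=\int a\,du$. If $u$ is finitely supported, with weights of any sign, $\|u\|_0$ is the size of its support. Two models compete:

$$(\mathcal C_k)\qquad \min_u\ \|Au-d\|^2\quad\text{subject to}\quad\|u\|_0\le k,$$

$$(\mathcal R_\beta)\qquad \min_u\ \|Au-d\|^2+\beta\|u\|_0,\qquad\beta>0 .$$

Their sets of global minimizers are $\widehat C_k$ and $\widehat R_\beta$, and $c_k$ is the optimal value of $(\mathcal C_k)$. Set

$$L:=\inf\{k\mid c_k=0\}\in\mathbb N\cup\{\infty\},\qquad \beta_k:=c_k-c_{k+1},\qquad\beta_{-1}:=+\infty .$$

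For finite dictionaries, Nikolova [12] showed that the numbers $c_k$ govern the relationship between the two models. If the $\beta_k$ decrease strictly, then $\widehat R_\beta=\widehat C_k$ for $\beta\in(\beta_k,\beta_{k-1})$, a situation she called *quasi-complete equivalence*. She asked whether assumptions on the dictionary and on the data can make this the regular regime.

*We give such assumptions, and they cover some of the standard ill-posed inverse problems.* Let $K(s,t):=\langle a(s),a(t)\rangle$. We assume that the atoms span a dense subspace of $H$, since a component of $d$ orthogonal to them only adds a constant.

**H1.** *The map $a$ is continuous and nowhere zero. The kernel is totally positive: $\det\big(K(s_i,t_j)\big)\ge0$ whenever $s_1<\dots<s_m$ and $t_1<\dots<t_m$. The data are $d=A\mu$, where $\mu\neq0$ is a finite positive measure with compact support in $I$.*

The strict results need *extended* total positivity. Square brackets denote divided differences.

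**H2.** *The map $a$ is $C^\infty$, and for every integer $m\le\dim H$ and all $s,t\in I^m$,*
$$\det\big(\langle a[s_1,\dots,s_i],a[t_1,\dots,t_j]\rangle\big)_{i,j\le m}>0 .$$

Equivalently, the minors of $K$ of order at most $\dim H$ are positive, repeated points being replaced by successive derivatives [9].

### 1.1 A brief review of earlier work

The failure of equivalence in general is well known [12, 14, 15]. A residual constraint is treated in [17], and algorithms for the regularization path are given in [14, 5].

The closest positive result concerns one-dimensional k-means, where the atoms are step functions. There the error is a sum of interval costs satisfying the Monge inequality, and exchanging the tails of two solutions proves that $c_k$ is convex [1, 7]. For Gaussian or exponential atoms all spikes interact, so the error has no such decomposition.

For extended totally positive kernels, the existence and positivity of best approximations belong to the classical theory of optimal quadrature [3, 4]. We rederive what we need. Exact recovery of positive spikes without separation [13] concerns the last level $k=L$. We know of no earlier result on convexity in $k$, or on interlacing of global minimizers, for general totally positive kernels.

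Several of our tools have a history. Lemma 3(b) is the principal representation of Markov and Krein [10]. The iteration in Lemma 4 is a discrete relative of Lloyd's method and of the rational Krylov iteration [8]. Sign changes serve as Lyapunov functions in [11], and are related to the winding of shooting curves in [6]. The exchange of tails is that of [1, 2].

### 1.2 Main contributions

- Under H1, the sequence $c_k$ is convex, and every solution of $(\mathcal C_k)$ with $k\le L$ solves some $(\mathcal R_\beta)$ (Theorem 1).
- Under H1 and H2, the two problems are quasi-completely equivalent. Moreover, any solutions of $(\mathcal C_k)$ and $(\mathcal C_{k+1})$ with $1\le k<L-1$ strictly interlace (Theorem 2).
- Under H1 and H2 with $H=\mathbb R^M$, the levels $0,\dots,L$ remain attainable for the usual finite matrices, provided that the grid is fine enough and the noise small enough (Corollary 1).
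- The main tool is a Crofton-type formula (Proposition 1). Differences of errors at stationary points are integrals of differences of numbers of sign changes. This restores the exchange argument although all spikes interact.

### 1.3 Paper overview

Sections 2–4 treat a grid problem in which two adjacent sites count as one spike. Section 5 passes to the continuum and proves the main theorems. Section 6 contains applications and counterexamples. Auxiliary proofs are in Appendix A.

### 1.4 Notation

Grid vectors are indexed by the *sites* $0,1,\dots,N+1$. The sites $1,\dots,N$ are *interior*.

A *word* is a finite alternating sequence of signs $(w_1,\dots,w_m)$. A vector $x$ *contains* it if $w_lx_{i_l}>0$ for some sites $i_1<\dots<i_m$. It *weakly contains* it if the same holds with $\ge0$. The largest lengths of such words are $\operatorname{alt}(x)$ and $\operatorname{alt}^+(x)$. The function $\operatorname{alt}$ is lower semicontinuous and $\operatorname{alt}^+$ is upper semicontinuous.

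A *domino* is a pair of adjacent interior sites. A *$k$-tiling* is a union of $k$ disjoint dominoes, and $k$ is its *order*.

## 2 Optimality conditions on a grid

In Sections 2–4 we fix $n\ge1$ and $N\ge2$, and make the following assumption.

**G.** *The matrix $K$, indexed by the sites, is symmetric and positive semidefinite, and all its minors of order at most $8n+7$ are positive. The vector $\mu\ge0$ is nonzero and vanishes at $0$ and $N+1$.*

Put
$$F:=K\mu,\qquad e(u):=F-Ku,\qquad g(u):=2\langle F,u\rangle-\langle u,Ku\rangle .$$
The squared error of $u$ is $g(\mu)-g(u)$, so we maximize the gain $g$. Lemmas 1–3 are proved in Appendix A.

**Lemma 1.** *Let $\delta\ne0$ satisfy $\operatorname{alt}(\delta)\le8n+7$, and let $\varphi:=K\delta$.*

(a) *Every word weakly contained in $\varphi$ is contained in $\delta$. In particular, $\varphi$ has fewer than $\operatorname{alt}(\delta)$ zeros.*

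(b) *If $\delta_0\ne0$, every word weakly contained in $(\delta_0,\varphi_1,\dots,\varphi_N)$ is contained in $\delta$. If also $\delta_{N+1}\neq0$, the same holds for $(\delta_0,\varphi_1,\dots,\varphi_N,\delta_{N+1})$.*

(c) *If $\delta_i\varphi_i\ge0$ at all interior sites and $\delta_{N+1}=0$, then $\varphi_{N+1}$ is nonzero and has the sign of the last nonzero entry of $\delta$.*

We shall often use that a domino cannot carry two equal letters of a word.

**Lemma 2.** *If $2k\le N$, every set of at most $k$ interior sites lies in a $k$-tiling.*

**Lemma 3.** *Let $k\le2n$ and let $D$ be a $k$-tiling.*

(a) *For every $k$-tiling $B$ there is a unique vector $v$ supported in $B$ with $e(v)=0$ on $D$. Unless $v=\mu$, one has $e(v)>0$ outside $D$.*

(b) *For some $B$, this vector is nonnegative.*

(c) *If $v\ge0$, its support lies between the first and last sites of $\operatorname{supp}\mu$.*

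For $B=D$, the vector in (a) is the least squares solution $u_D$. We write $g(D):=g(u_D)=\langle F,u_D\rangle$, and call $D$ *stationary* if $u_D\ge0$.

Fix a choice of $B$ in (b) for each $D$. The *relaxation* of a tiling $D_0$ is the sequence defined as follows: $D_{t+1}$ is the tiling chosen for $D_t$, and $v_{t+1}\ge0$ is the corresponding vector.

**Lemma 4.** *For all large $t$, the tiling $D_t$ is stationary and $g(D_t)\ge g(D_0)$.*

*Proof.* Put $v_0:=u_{D_0}$ and $e^t:=e(v_t)\ge0$. Since $\langle v_t,e^{t+1}\rangle=0$,
$$\langle F,v_t\rangle=\langle v_t,Kv_{t+1}\rangle=\langle F,v_{t+1}\rangle-\langle v_{t+1},e^t\rangle\le\langle F,v_{t+1}\rangle .$$
The sequence is eventually periodic, so $\langle v_{t+1},e^t\rangle=0$ for large $t$. Then $\delta:=v_t-v_{t+1}$ satisfies
$$\langle\delta,K\delta\rangle=-\langle v_t,e^t\rangle-\langle v_{t+1},e^{t+1}\rangle\le0 .$$
Hence $K\delta=0$, and $e^t=e^{t+1}$ vanishes on $D_t$. Thus $u_{D_t}=v_t\ge0$ and $g(D_t)=\langle F,v_t\rangle\ge\langle F,v_0\rangle$. □

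In particular, the maximum $g_k$ of $g(D)$ over $k$-tilings is attained at a stationary tiling.

## 3 An integral formula for the stationary values

In this section, *the support of $\mu$ is covered by $2n$ dominoes*. We keep the stationarity conditions at the interior sites and free the two end sites:
$$\Sigma:=\{z\in\mathbb R^{N+2}\mid\min(z_i,e_i(z))=0\ \text{ for }1\le i\le N\}.$$
This is a finite union of polyhedra. It contains $0$, $\mu$, and $u_D$ for every stationary $D$ of order at most $n$.

For any two vectors $y,y'$ and any site $i$,
$$\min(y_i,e_i(y))=\min(y'_i,e_i(y'))\quad\Longrightarrow\quad(y-y')_i\,\big(K(y-y')\big)_i\ge0. \tag{1}$$
Indeed, a negative product would make both arguments of one minimum exceed those of the other.

If $z\in\Sigma\setminus\{\mu\}$, the positive interior entries of $\mu-z$ lie in $2n$ dominoes, so $\operatorname{alt}(\mu-z)\le4n+3$. By Lemma 1(a), $e(z)$ has at most $4n+2$ zeros. Hence every $z\in\Sigma$ has at most $4n+2$ nonzero interior entries, all positive. It follows that $\operatorname{alt}(z-z')\le8n+7$ for $z,z'\in\Sigma$, so Lemma 1 applies to these differences.

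**Lemma 5.** *The maps $\pi(z):=(z_{N+1},e_{N+1}(z))$ and $\pi'(z):=(z_0,e_0(z))$ are piecewise affine homeomorphisms from $\Sigma$ onto $\mathbb R^2$.*

*Proof.* Reversing the order of the sites preserves G, so it suffices to treat $\pi$. It is injective by (1) and Lemma 1(c).

Define $\Phi:\mathbb R^{N+2}\to\mathbb R^{N+2}$ by
$$\Phi(y):=\big((\min(y_i,e_i(y)))_{1\le i\le N},\ y_{N+1},\ e_{N+1}(y)\big).$$
Let $z\in\Sigma\setminus\{\mu\}$. At an interior site with $e_i(z)>0$, one has $\Phi_i(y)=y_i$ near $z$. So if $\Phi(y)=\Phi(y')$ with $y,y'$ near $z$, then $y-y'$ has at most $4n+3$ nonzero entries. By (1) and Lemma 1(c), $y=y'$. By invariance of domain, $\Phi$ is open near $z$.

Thus $\pi(\Sigma)\setminus\{\pi(\mu)\}$ is open, and it contains $\pi(0)$. The set $\pi(\Sigma)$ is closed, being a finite union of polyhedra. Since the punctured plane is connected, $\pi$ is onto. Its inverse is affine on each of finitely many closed polyhedra covering $\mathbb R^2$, hence continuous. □

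We equip $\Sigma$ with the measure $dz$ obtained from Lebesgue measure through $\pi$. The sets $\{z_0=0\}$ and $\{z_{N+1}=0\}$ are polygonal lines, so they are null.

**Proposition 1.** *Let $u,u'\in\Sigma$ vanish at the sites $0$ and $N+1$. Then*
$$g(u')-g(u)=\int_\Sigma\big[\operatorname{alt}(u'-z)-\operatorname{alt}(u-z)\big]\,dz . \tag{2}$$

*Proof.* By Lemma 5 for $\pi'$, there is a piecewise affine path $y(\tau)$, $0\le\tau\le1$, from $u$ to $u'$ in $\Sigma\cap\{y_0=0\}$. Write $\pi(y(\tau))=(\lambda(\tau),p(\tau))$, so that $\lambda(0)=\lambda(1)=0$.

On each affine piece and at each interior site, $y_i$ or $e_i(y)$ vanishes identically. Since $\nabla g=2e$,
$$g(u')-g(u)=2\int_0^1p(\tau)\lambda'(\tau)\,d\tau. \tag{3}$$

Fix $z\in\Sigma$ and write $\pi(z)=(\lambda_z,p_z)$. Discarding a null set, assume that $z_0\ne0$ and that $\lambda_z$ is not the value of $\lambda$ at an endpoint of an affine piece. Set
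$$\delta(\tau):=y(\tau)-z,\qquad\varphi:=K\delta,\qquad\psi:=(\delta_0,\varphi_1,\dots,\varphi_N,\delta_{N+1}).$$
By (1), every word contained in $\delta$ is weakly contained in $\psi$.

Where $\lambda(\tau)\ne\lambda_z$, Lemma 1(b) gives $\operatorname{alt}(\delta)=\operatorname{alt}^+(\psi)$. This integer is both lower and upper semicontinuous in $\tau$, hence locally constant.

Suppose now that $\lambda(\tau_0)=\lambda_z$. Let $\bar\delta$ and $\bar\psi$ be $\delta$ and $\psi$ without their last entry. For $\tau$ near $\tau_0$,
$$\operatorname{alt}\bar\delta(\tau_0)\le\operatorname{alt}\bar\delta(\tau)\le\operatorname{alt}^+\bar\psi(\tau)\le\operatorname{alt}^+\bar\psi(\tau_0)\le\operatorname{alt}\bar\delta(\tau_0),$$
where the last step is Lemma 1(b). So $\operatorname{alt}\bar\delta$ is constant near $\tau_0$. The first entry $\delta_0=-z_0$ is fixed, so the sign of the last nonzero entry of $\bar\delta$ is constant as well. By Lemma 1(c), it is the sign of $\varphi_{N+1}(\tau_0)=p_z-p(\tau_0)$.

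The entry $\delta_{N+1}=\lambda(\tau)-\lambda_z$ adds a letter exactly when it has the opposite sign. Summing the resulting jumps,
$$\operatorname{alt}(u'-z)-\operatorname{alt}(u-z)=\sum_{\tau:\ \lambda(\tau)=\lambda_z}\operatorname{sign}\lambda'(\tau)\ \operatorname{sign}\big(p(\tau)-p_z\big).$$
The signs of $\lambda'(\tau)$ in this sum add up to zero. Hence the right side is a bounded function of $(\lambda_z,p_z)$ with bounded support, and its integral in $p_z$ is $2\sum_\tau p(\tau)\operatorname{sign}\lambda'(\tau)$. Integrating in $\lambda_z$ gives the right side of (3). □

## 4 Exchange of tails

### 4.1 Chains

Fix $z\in\Sigma$ with $z_0z_{N+1}\neq0$, and let $Z$ be its set of positive interior sites. Given a tiling $D$, a *chain* is a word placed on increasing sites according to these rules:

- an interior site may carry $+$ if it lies in $D$, and may carry $-$ if it lies in $Z$;
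- an end site $i\in\{0,N+1\}$ may carry the sign of $-z_i$.

Let $\chi(D,z)$ be the largest length of a chain.

**Lemma 6.** *Let $D$ be a tiling of order at most $n$. Then $\chi(D_t,z)$ does not decrease along the relaxation of $D$. If $D$ is stationary, then $\chi(D,z)=\operatorname{alt}(u_D-z)$.*

*Proof.* Let $v\ge0$ be supported in a tiling $B$ of the same order, with $e(v)\ge0$ and $e(v)=0$ on $D$. Put $\delta:=v-z$, and note that $\operatorname{alt}(\delta)\le2n+3$.

The vector $K\delta=e(z)-e(v)$ is nonnegative on $D$ and nonpositive on $Z$. By Lemma 1(b), $\chi(D,z)\le\operatorname{alt}(\delta)$. On the other hand, the positive interior entries of $\delta$ lie in $B$ and the negative ones in $Z$. Therefore
$$\chi(D,z)\le\operatorname{alt}(v-z)\le\chi(B,z).$$
Apply this with $(D,B)=(D_t,D_{t+1})$, and with $B=D$ in the stationary case. □

For two tilings $D,D'$, put
$$\sigma(h):=|D'\cap[1,h]|-|D\cap[1,h]|.$$
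A *cut* is a pair of sites $i<j$ in $D'\setminus D$ such that $\sigma(i)$ is even and $D,D'$ agree strictly between $i$ and $j$. It defines
$$U:=(D\cap[1,i])\cup(D'\cap(i,N]),\qquad U':=(D'\cap[1,i])\cup(D\cap(i,N]).$$

Since $i\notin D$, the number $|D\cap[1,i]|$ is even, and so is $|D'\cap[1,i]|$. Thus no domino is split, and $U,U'$ are tilings with
$$|U|=|D'|-\sigma(i),\qquad|U'|=|D|+\sigma(i). \tag{4}$$
Since $i,j\notin D$, the common sites of $D$ and $D'$ between $i$ and $j$ form whole dominoes.

**Lemma 7.** *For every cut,*
$$\chi(U,z)+\chi(U',z)\ge\chi(D,z)+\chi(D',z).$$
*The inequality is strict if $Z=D$, $z_0>0$ and $z_{N+1}>0$.*

*Proof.* Consider the longest chains for $D$ on the sites $0,\dots,h$. They start with the sign of $-z_0$, since otherwise they could be extended. So they all end with the same sign.

When an interior site $h$ is added, the maximal length grows by one exactly when $h$ may carry the opposite of the previous final sign. The final sign therefore evolves as follows:

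| site $h$ | $D\setminus Z$ | $Z\setminus D$ | $D\cap Z$ | neither |
|---|---|---|---|---|
| final sign | becomes $+$ | becomes $-$ | is reversed | is unchanged |

The same rule holds for initial signs when the sites are scanned from the right.

Let $\ell(D)$ be the final sign on $[0,i]$, and $\rho(D)$ the initial sign on $(i,N+1]$. Then $\chi(D,z)$ is the sum of the two maximal lengths, minus one if $\ell(D)=\rho(D)$. Applying this to the four tilings gives
$$\chi(U,z)+\chi(U',z)-\chi(D,z)-\chi(D',z)=\tfrac12\big(\ell(D')-\ell(D)\big)\big(\rho(D')-\rho(D)\big).$$

If $i\in Z$ then $\ell(D)=-1$, and otherwise $\ell(D')=+1$. So $\ell(D')\ge\ell(D)$.

The same comparison holds at $j$ for the scan from the right. It persists down to the site $i+1$. Indeed, a common domino acts on both signs by the same map, which is the identity or a constant, and so does a site outside $D\cup D'$. Hence $\rho(D')\ge\rho(D)$.

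In the special case, every domino of $D$ acts as the identity. Then $\ell(D)=\rho(D)=-1$ and $\ell(D')=\rho(D')=+1$. □

### 4.2 Comparison of optimal values

We now drop the restriction on the support of $\mu$.

**Proposition 2.** *Let $D,D'$ be stationary tilings whose orders sum to at most $n$, and let $U,U'$ be defined by a cut. There are tilings $V,V'$ with $|V|=|U|$ and $|V'|=|U'|$ such that*
$$g(V)+g(V')\ge g(D)+g(D').$$
*The inequality is strict if $u_D>0$ on $D$ and $g(D')>g(D)$.*

*Proof.* We first reduce to the setting of Section 3. If $N<4n$, we are already in it. Otherwise, choose a $2n$-tiling $D^*\supset D\cup D'$ by Lemma 2. Let $\mu^*\ge0$ be the vector given by Lemma 3(b) for $D^*$. It is supported on $2n$ dominoes, and $K\mu^*\le F$ with equality on $D^*$.

Replacing $\mu$ by $\mu^*$ leaves $u_D$, $u_{D'}$ and their gains unchanged. It does not increase the gain of any nonnegative vector. It therefore suffices to find $V,V'$ for $\mu^*$ that are stationary for $\mu^*$. From now on, $\mu=\mu^*$.

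Let $V,V'$ be stationary tilings reached by relaxing $U,U'$. By Proposition 1 and Lemma 6,
$$g(V)+g(V')-g(D)-g(D')=\int_\Sigma\big[\chi(V,z)+\chi(V',z)-\chi(D,z)-\chi(D',z)\big]\,dz .$$
The integrand is nonnegative by Lemmas 6 and 7.

Under the additional assumptions, $u_D\ne\mu$, so $e(u_D)>0$ outside $D$. Prescribe small values $z_0,z_{N+1}>0$, set $z=0$ at the interior sites outside $D$, and solve $e(z)=0$ on $D$. By continuity, $z\in\Sigma$ and $Z=D$. These vectors fill a two-dimensional affine piece, which has positive measure because $\pi$ is injective. On it the integrand is positive, by Lemma 7. □

**Proposition 3.** *Let $k\ge1$, $2k+1\le n$ and $2k+2\le N$.*

(a) $g_{k-1}+g_{k+1}\le2g_k$.

(b) *There are stationary tilings $D,D'$ attaining $g_k,g_{k+1}$ such that $0\le\sigma\le2$ everywhere.*

*Proof.* Suppose that $\sigma$ takes a value $m-1$ and later the value $m+1$, where $m$ is even. Let $j$ be the first such later site, and let $i$ be the preceding site where $\sigma$ changes. Then $\sigma$ increases at both $i$ and $j$, and $\sigma(i)=m$. So $(i,j)$ is a cut.

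(a) Take stationary maximizers of orders $k-1$ and $k+1$. Then $\sigma$ runs from $0$ to $4$, so there is a cut with $\sigma(i)=2$. By (4), $U$ and $U'$ are $k$-tilings. Apply Proposition 2.

(b) Assume first that $\mu$ is positive at all interior sites, and that no $u_D$ of order $k$ has a zero entry on $D$. Such vectors $\mu$ are dense, since each of these entries is a nonzero linear function of $\mu$. Lemmas 2 and 3(a) give $g_{k+1}>g_k$.

Let $D,D'$ be stationary maximizers of orders $k$ and $k+1$. Now $\sigma$ runs from $0$ to $2$. If it leaves $[0,2]$, there is a cut with $\sigma(i)\in\{0,2\}$. By (4), the orders of $U,U'$ are $k$ and $k+1$ in some order. The strict inequality in Proposition 2 then contradicts optimality.

For general $\mu$, pass to the limit along a sequence on which $D$ and $D'$ are constant. □

## 5 Equivalence relations between the optimal sets

We return to the problems of Section 1. Let $I_0\subset I$ be a compact interval containing $\operatorname{supp}\mu$ in its interior.

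A finitely supported positive measure $\nu$ on $I_0$ is *tangent* if
$$e_\nu(t):=\langle d-A\nu,a(t)\rangle$$
is nonnegative on $I_0$ and vanishes on $\operatorname{supp}\nu$. Its residual $r:=d-A\nu$ then satisfies $\langle d,r\rangle=\|r\|^2$.

Tangent measures have uniformly bounded mass. Indeed, $\int K(t,s)\,d\nu(s)\le\langle d,a(t)\rangle$, while $K$ is nonnegative and bounded away from zero near the diagonal. This bound is uniform over nonnegative kernels close to $K$.

An inner product on $H$, equivalent to the given one, is *$n$-admissible* if its Gram kernel on $I_0$ is totally positive, or has all minors of order at most $8n+7$ positive.

**Proposition 4.** *Let H1 hold, let $k\ge1$ and $2k+1\le n$. Restrict the atoms to $I_0$ and use an $n$-admissible inner product.*

(a) *For each $j\le k+1$, problem $(\mathcal C_j)$ has a tangent solution supported in the convex hull of $\operatorname{supp}\mu$.*

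(b) $c_{k-1}+c_{k+1}\ge2c_k$.

(c) *Problems $(\mathcal C_k)$ and $(\mathcal C_{k+1})$ have tangent solutions $\sum w_l\delta_{t_l}$ and $\sum w'_l\delta_{t'_l}$, with weights $\ge0$, such that $t'_1\le t_1\le t'_2\le\dots\le t_k\le t'_{k+1}$.*

*Proof.* Take uniform grids of $N+2$ points on $I_0$, and move the mass of $\mu$ to the nearest interior sites. If the Gram matrix does not satisfy G, it is symmetric with nonnegative minors. In that case, change its entries by at most $1/N$ so that G holds (Lemma 10 in Appendix A).

Choose a stationary maximizer of each order $j\le k+1$. The masses of these vectors are bounded, by the argument above. Along a subsequence, each domino converges to a point and its mass converges. The limits $\nu_j$ are tangent and have at most $j$ atoms. By Lemma 3(c), they are supported in the convex hull of $\operatorname{supp}\mu$. Moreover, $g_j\to\|d\|^2-\|d-A\nu_j\|^2$.

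Any signed measure on $I_0$ with at most $j$ atoms can be moved to the nearest interior sites. By Lemma 2, it is then supported in a $j$-tiling, so its gain is at most $g_j$. Letting $N\to\infty$ shows that $\nu_j$ is optimal. This proves (a), and Proposition 3(a) gives (b).

For (c), use the tilings of Proposition 3(b). The condition $0\le\sigma\le2$ places the $l$th domino of $D$ weakly between the $l$th and $(l+1)$th dominoes of $D'$. □

### 5.1 No sparsity level is skipped

**Theorem 1.** *Let H1 hold.*

(a) *Every problem $(\mathcal C_k)$ has a positive solution supported in the convex hull of $\operatorname{supp}\mu$.*

(b) $c_{k-1}+c_{k+1}\ge2c_k$ *for all $k\ge1$.*

(c) *For every integer $k\le L$ and every positive $\beta$ with $\beta_k\le\beta\le\beta_{k-1}$, one has $\widehat C_k\subseteq\widehat R_\beta$. Such a $\beta$ always exists.*

*Proof.* By Proposition 4(a), the optimal values on $I_0$ do not depend on $I_0$. They therefore equal those on $I$, and (a) and (b) follow.

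If $k<L$, the residual at level $k$ is not orthogonal to all atoms, so $c_k>c_{k+1}$. Hence, for $k\le L$, the solutions of $(\mathcal C_k)$ have exactly $k$ atoms and $\beta_{k-1}>0$. By convexity, $k$ minimizes $j\mapsto c_j+\beta j$ whenever $\beta_k\le\beta\le\beta_{k-1}$. □

### 5.2 Quasi-complete equivalence

Strict inequalities may be lost in the limit $N\to\infty$. We recover them by perturbing the inner product.

Under H2, every inner product sufficiently close to the given one is $n$-admissible. The determinants in H2 of order at most $\min(\dim H,8n+7)$ are continuous and positive on compact sets, so they stay positive. Minors of order larger than $\dim H$ vanish.

Let $r\ne0$, and let $r'$ be zero or linearly independent of $r$. Write each $v\in H$ as $v=xr+yr'+w$, with $w\perp r,r'$, and with $y=0$ if $r'=0$. Define
$$\|v\|_m^2:=\|v\|^2+m^{-2}\big(m\|w\|^2-xy\big). \tag{5}$$
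For large $m$ this is an $n$-admissible Hilbert norm. It agrees with the original norm at $r$ and at $r'$.

**Lemma 8.** *Let $\alpha_m$ have at most $j$ atoms and be tangent for the norm (5), with $\|d-A\alpha_m\|_m^2\le c_j$. A subsequence converges to a tangent solution $\alpha$ of the original problem $(\mathcal C_j)$, and*
$$d-A\alpha=xr+yr'\quad\text{with}\quad xy\ge0 .$$

*Proof.* The masses are bounded, so a subsequence converges. Its limit is tangent and optimal. Since $c_j\le\|d-A\alpha_m\|^2$, the components of these residuals satisfy $m\|w_m\|^2\le x_my_m$. The right side is bounded, so $w_m\to0$ and $xy\ge0$. □

**Lemma 9.** *Let $\nu,\nu',\alpha$ be tangent, with residuals $r,r',s$. If $\|r'\|\le\|s\|\le\|r\|$ and $s=xr+yr'$ with $xy\ge0$, then $s=r$ or $s=r'$.*

*Proof.* Suppose that $s\ne r$. Then
$$\int e_\nu\,d\alpha=\langle r,d-s\rangle=\|r\|^2-\langle r,s\rangle>0 .$$
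We also have
$$0=\int e_\alpha\,d\alpha=x\int e_\nu\,d\alpha+y\int e_{\nu'}\,d\alpha .$$
The last integral is nonnegative, so multiplying by $x$ shows that $x=0$. Thus $s=yr'$. The identities $\langle d,s\rangle=\|s\|^2$ and $\langle d,r'\rangle=\|r'\|^2$ give $s=r'$ or $s=0$. If $s=0$, then $r'=0$ too. □

The same identities show that residuals of tangent measures with $\|r\|>\|r'\|>0$ are linearly independent. So (5) is available for such pairs.

**Theorem 2.** *Let H1 and H2 hold.*

(a) $L=\min\{\#\operatorname{supp}\mu,\lceil\dim H/2\rceil\}$. *For $k<L$, every solution of $(\mathcal C_k)$ has exactly $k$ atoms, all with positive weights.*

(b) *One has $\beta_{k-1}>\beta_k$ for every integer $k\le L$, and*
$$\widehat R_\beta=\widehat C_k\quad\text{for }\beta\in(\beta_k,\beta_{k-1}),\qquad\qquad\widehat R_{\beta_k}=\widehat C_k\cup\widehat C_{k+1}\quad\text{for }k<L.$$

(c) *If $1\le k<L-1$, the supports of any $\nu\in\widehat C_k$ and $\nu'\in\widehat C_{k+1}$ strictly interlace:*
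$$t'_1<t_1<t'_2<\dots<t_k<t'_{k+1}.$$

*Proof.* (a) Let $k<L$, and take the tangent solution of Proposition 4(a). It has $k$ atoms $t_l$ in the interior of $I_0$. At each of them, its nonnegative function $e_\nu$ has a double zero. So its nonzero residual is orthogonal to all $a(t_l)$ and $a'(t_l)$. If $2k\ge\dim H$, these vectors span $H$ by H2, which is impossible. Hence $2k<\dim H$. Clearly $k<\#\operatorname{supp}\mu$ as well.

Conversely, suppose that $2k<\dim H$ and that $d$ is a combination of atoms at $t_1<\dots<t_k$. Fix another point $s$. Let $f(t)$ be the minor of $K$ with rows $(s,t_1,t_1,\dots,t_k,t_k)$ and columns $(t,t_1,t_1,\dots,t_k,t_k)$. Then $f=\langle v,a(\cdot)\rangle$ for some $v\in H$. It vanishes at the $t_l$ and is positive elsewhere. Since $\int f\,d\mu=\langle v,d\rangle=0$, we get $\#\operatorname{supp}\mu\le k$. This proves the formula for $L$.

Now let $u\in\widehat C_k$ with $k<L$, and let $r$ be its residual. Choose $I_0$ to contain its support. Optimality under scaling gives $\langle d,r\rangle=\|r\|^2$. Use (5) with $r'=0$. The perturbed optimal value is at most $\|r\|_m^2=c_k$. Proposition 4(a) and Lemma 8 yield a tangent solution $\alpha$ with residual $xr\neq0$. Then $x^2=x$, so $A\alpha=Au$. Any $2k$ distinct atoms are linearly independent, so $u=\alpha$. Thus $u$ is tangent.

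(b) The inequality is clear for $k=0$ and $k=L$. Suppose that $c_{k-1}+c_{k+1}=2c_k$ for some $1\le k<L$. Take tangent solutions at levels $k-1$ and $k+1$, with residuals $r,r'$, and form (5). By Proposition 4(b), the perturbed optimal value at level $k$ is at most
$$\tfrac12\big(\|r\|_m^2+\|r'\|_m^2\big)=c_k .$$
Lemmas 8 and 9 give a solution of $(\mathcal C_k)$ whose residual is $r$ or $r'$. This contradicts $c_{k-1}>c_k>c_{k+1}$.

Thus the $\beta_k$ decrease strictly. The minimizers of $j\mapsto c_j+\beta j$ are then $k$ alone for $\beta\in(\beta_k,\beta_{k-1})$, and exactly $k$ and $k+1$ for $\beta=\beta_k>0$. The description of $\widehat R_\beta$ follows.

(c) By the proof of (a), $\nu$ and $\nu'$ are tangent, with their atoms in the interior of a suitable $I_0$. Form (5) from their residuals and apply Proposition 4(c) to each perturbed norm. By Lemmas 8 and 9, a subsequence of the resulting pairs converges to solutions with the same residuals as $\nu$ and $\nu'$. Since $2k+2<\dim H$, these solutions are $\nu$ and $\nu'$. They have exactly $k$ and $k+1$ atoms, so their supports interlace weakly.

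Write $(z_1,\dots,z_{2k+1}):=(t'_1,t_1,\dots,t'_{k+1})$, and suppose that $z_p=z_{p+1}$. Put $b_i:=a(z_i)$, except that $b_i:=a'(z_i)$ at the second copy of a repeated point. Set
$$v:=A(\nu'-\nu),\qquad\varphi:=\langle v,a(\cdot)\rangle=e_\nu-e_{\nu'} .$$
Then $(-1)^{i-1}\varphi(z_i)\ge0$, and $\varphi$ has a double zero at each repeated point.

The vector $v$ lies in the span of the $b_l$ with $l\ne p+1$. So the square matrix with first column $(\langle b_i,v\rangle)_i$, followed by the columns $(\langle b_i,b_l\rangle)_i$ for $l\ne p+1$, is singular. Expand its determinant along the first column. Only the nonrepeated points contribute, and each contributes $(-1)^{i-1}\varphi(z_i)$ times a minor that is positive by H2. Hence $\varphi$ vanishes at every $z_i$. It follows that
$$\|v\|^2=\int\varphi\,d(\nu'-\nu)=0,$$
which contradicts $c_k>c_{k+1}$. □

**Discussion on Theorem 2.** Neither problem is assumed to have a unique solution, and the weights are not constrained to be positive. The measure $\mu$ may have a density, or spikes that are arbitrarily close. The theorem says that each additional optimally placed spike gains strictly less than the previous one, even though all spikes move from one level to the next.

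## 6 Applications and counterexamples

**Example 1 (deconvolution and Laplace inversion).** Let $a(t)$ be $y\mapsto e^{-(y-t)^2}$ for $t\in\mathbb R$, or $y\mapsto e^{-ty}$ for $t>0$, viewed in $L^2(\omega)$. Here $\omega$ is any finite weighted set of sampling points, or Lebesgue measure on $\mathbb R$ and on $(0,\infty)$ respectively.

For $y_1<\dots<y_m$, the determinant $\det\big(a[t_1,\dots,t_j](y_i)\big)$ is nonzero, with a sign depending only on $m$ [9]. The Cauchy–Binet formula gives H2. So Theorem 2 applies to every compactly supported positive mixture.

**Example 2 (optimal quadrature).** Take $a(t)=K(\cdot,t)$ in the reproducing kernel Hilbert space of $K$. Then $c_k$ is the squared worst-case error of the best $k$-node rule for $\mu$. It is convex in $k$ under H1. For the Gaussian kernel H2 also holds, so optimal rules with $k$ and $k+1<\#\operatorname{supp}\mu$ nodes interlace, as the classical Gauss rules do.

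**Example 3 (free-knot splines).** Let $f\in C^m[0,1]$ satisfy $f^{(m)}\ge0$. The squared $L^2$ distance from $f$ to the splines of degree $m-1$ with $k$ free knots is convex in $k$.

To see this, take the atoms $(\cdot-t)_+^{m-1}$, $0<t<1$, projected orthogonally to the polynomials of degree less than $m$. Truncated powers are totally positive [9], and these polynomials are spanned by $m$ truncated powers with negative knots. By Sylvester's identity, the projection preserves total positivity of the Gram kernel. The mixing measure is $f^{(m)}(t)\,dt/(m-1)!$. Apply Theorem 1 to its compactly supported truncations, and use that $\sqrt{c_k}$ is 1-Lipschitz in $d$.

The next statement is in the matrix setting of [12], with the ordinary ℓ₀-norm.

**Corollary 1.** *Let H1 and H2 hold with $H=\mathbb R^M$. There is $\varepsilon>0$, depending on $a$ and $\mu$, with the following property. Let the finite set $T\subset I$ be $\varepsilon$-dense in the convex hull of $\operatorname{supp}\mu$, and let $\|\tilde d-d\|\le\varepsilon$. For the matrix with columns $a(t)$, $t\in T$, and the data $\tilde d$, each level $k\in\{0,\dots,L\}$ satisfies $\widehat R_\beta=\widehat C_k$ on a nonempty open interval of $\beta$.*

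*Proof.* Let $\tilde c_j$ be the optimal values of the matrix problem. Theorem 1(a) and the Lipschitz property show that $\sup_j|\tilde c_j-c_j|\to0$ as $\varepsilon\to0$. Here we use $\tilde c_j\le\tilde c_L$ for $j\ge L$. Fix a nondegenerate compact subinterval of each $(\beta_k,\beta_{k-1})$. For small $\varepsilon$, the level $k$ remains the only minimizer of $\tilde c_j+\beta j$ on that subinterval. □

**Remark 1 (on the assumptions).** Each of the following examples has a level that no $\beta$ attains.

- *Signed data.* Let $K(s,t)=e^{-(s-t)^2/2}$ and $d=(a(h)-a(-h))/2h$. Then $c_2=0$, while $c_0\to1$ and $c_1\to1-1/e$ as $h\to0$. So $2c_1>c_0+c_2$ for small $h$.
- *A coarse grid.* Let $K(s,t)=p^{(s-t)^2}$ with $0<p<1$, and allow only the atoms at $-1,0,1$. Let $d=a(-1)+\Lambda a(0)+a(1)$ with $\Lambda$ large. Then $c_1=2(1-p^2)^2$, $c_2=(1-p^2)^2(1+p^2)$ and $c_3=0$. So $2c_2>c_1+c_3$.
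- *No total positivity.* Let $a(t)=(\cos t,\sin t,\frac12)$ and $d=a(0)+a(\pi)$. Then $(c_0,c_1,c_2)=(1,\frac45,0)$. ♢

## 7 Conclusions and future directions

For continuous one-parameter totally positive dictionaries and positive mixtures, the ℓ₀ penalty reaches every solution of the k-sparse problem up to the level of exact fit. Under extended total positivity, the two models are quasi-completely equivalent, and their optimal spikes interlace while the error is nonzero.

Three questions remain open.

- Formula (2) compares stationary points through a quantity with the exchange property of a shortest-path problem. Does this lead to a polynomial-time method for global minimization? We do not provide one.
- Corollary 1 gives no explicit mesh size or noise level. Quantitative lower bounds on $\beta_{k-1}-\beta_k$ would be a first step.
- Does the analogous convexity hold for other losses, such as the Kullback–Leibler divergence used to fit mixtures?

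## A Proofs of auxiliary results

**Proof of Lemma 1.** (a) Let $m:=\operatorname{alt}(\delta)$, and assume that the first nonzero entry of $\delta$ is positive. Split the sites into $m$ consecutive groups, on which $\delta$ has the weak signs $+,-,+,\dots$ and is not identically zero. Let $v_j$ be the sum of $|\delta_i|K_{\cdot i}$ over the $j$th group. Then $\varphi=\sum_j(-1)^{j-1}v_j$. By multilinearity, all minors of $(v_1,\dots,v_m)$ are positive.

Every word not contained in $\delta$ has the word $(-,+,-,\dots)$ of length $m$ as a subword. Suppose that $(-1)^l\varphi_{i_l}\ge0$ for some $i_1<\dots<i_m$. The first row of the inverse of the matrix $(v_j(i_l))_{l,j}$ has signs $(-1)^{l-1}$. So the coefficient of $v_1$ in $\varphi$ is nonpositive, whereas it equals $1$.

Finally, $m$ zeros of $\varphi$ would carry both words of length $m$.

(b) Delete the letters placed at end sites. By (a), the remaining word is contained in $\delta$. If a letter was deleted at site $0$, the remaining word is empty or starts with the sign opposite to $\delta_0$. Its occurrence in $\delta$ then avoids site $0$, and the letter can be restored. The same argument applies at site $N+1$.

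(c) Let $w$ be the longest word contained in $\delta$, and $s$ its last letter. All its letters, except possibly the first, lie at interior sites. Suppose that $s\varphi_{N+1}\le0$. Then $\varphi$ weakly contains the word obtained from $w$ by deleting the first letter and appending $-s$. This word is $-w$, which is not contained in $\delta$. This contradicts (a). □

**Proof of Lemma 2.** A set is a tiling if and only if all its maximal runs have even length. Given a tiling $D$ with $|D|\le N-2$ and an interior site $s\notin D$, add $s$ together with the nearest other interior site outside $D$ on one side of it. The sites between them form an empty or maximal run of $D$, so the result is again a tiling. Now argue by induction. □

**Proof of Lemma 3.** The case $k=0$ is clear. For $|B|=|D|$, $i\notin D$ and $j\notin B$, Schur's formula gives
$$S_{ij}:=K_{ij}-K_{iB}K_{DB}^{-1}K_{Dj}=(-1)^{|D\cap[0,i)|+|B\cap[0,j)|}\ \frac{\det K_{D\cup\{i\},\,B\cup\{j\}}}{\det K_{DB}} .$$

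(a) The vector is given by $v_B=K_{DB}^{-1}F_D$, and $e_i(v)=\sum_{j\notin B}S_{ij}\mu_j$ for $i\notin D$. For tilings, all $S_{ij}$ are positive. If $\mu$ is supported in $B$, then $v=\mu$.

(b) Minimize $(Kv)_0$ over the vectors $v\ge0$ supported on interior sites that satisfy $(Kv)_D=F_D$. This linear program is feasible, at $v=\mu$, and bounded below. So it has an optimal basis $B$, with $|B|=2k$, whose reduced costs $S_{0j}$ are nonnegative. Thus $|B\cap[0,j)|$ is even for every interior $j\notin B$, and $B$ is a tiling.

(c) Assume $v\ne\mu$. The vector $e(v)$ is positive at site $0$ and vanishes on $D$. So it weakly contains the word $(+,-,\dots,-,+)$ of length $2k+1$. Since $\operatorname{alt}(\mu-v)\le2k+1$, Lemma 1(a) shows that $\mu-v$ contains this word. Its $k$ minus signs lie in the $k$ different dominoes of $B$. Each lies strictly between two sites of $\operatorname{supp}\mu$, which proves (c). □

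The last lemma is the symmetric form of Whitney's density theorem [16].

**Lemma 10.** *A symmetric matrix with nonnegative minors is a limit of symmetric matrices with positive minors.*

*Proof.* For $0<\theta<1$, the matrix $Q:=(\theta^{(i-j)^2})$ has positive minors, and it tends to the identity as $\theta\to0$. If $K$ has rank $q$, the Cauchy–Binet formula shows that all minors of $QKQ$ of order at most $q$ are positive. If $q$ is not full, increase the top left entry slightly. This preserves symmetry and nonnegativity of the minors, and raises the rank by one. Repeat until the rank is full, and apply $Q$ once more on both sides. □
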